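\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\HAC}{\textsc{hac}}
\newcommand{\COE}{\textsc{coe}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\title{Finding Rare Entities in Continuous Data:\\ $\ell_2$ Heavy Hitters in Every Metric Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An entity in a stream of points is a small ball that receives many of them. Random sampling finds entities of $k$ points among $n$, in any metric space, by storing about $n/k$ points. For discrete items, CountSketch does far better when the rest of the stream is diffuse. We show that its $\ell_2$ tail guarantee can be had in every metric space from distance comparisons alone, with logarithmic factors in memory and constant slack in the radius.

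Consider an insertion-only stream of at most $n$ points, fixed in advance. Given $n$, a radius $r$, an error $k\ge10$ and a budget $m$, our one-pass algorithm stores $O(m\log\frac{n}{k\delta}+\log^2k\log\frac n\delta)$ points. Suppose $m$ is at least the \emph{crowding} of the stream, a truncated second moment that never exceeds $n/k$. Then with probability $1-\delta$, for all points $p$ at once, the algorithm's estimate lies between $N(p,r)-k$ and $N(p,5r)$, where $N$ counts the points in a ball. In particular, an entity of $\sqrt n$ points in isolated noise is found with $O(\log^3n)$ stored points, where uniform sampling needs $\Omega(\sqrt n)$. Linear dependence on the crowding is necessary. A second algorithm gives unbiased ball counts with second-moment variance and no slack in the radius, under any monotone time decay chosen at query time.
\end{abstract}

\section{Introduction}

Two detections of one face, object or voice are never identical. They are only close in some feature space. Alet, Chitnis, Kaelbling and Lozano-P\'erez \cite{ACKL} therefore posed \emph{entity finding} as a heavy hitters problem in a metric space. Their algorithm, Hop And Count (\HAC), keeps a uniform sample and counts the later points that land near each sampled point. They left open whether another method could do better.

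The cost of a uniform sample is set by the \emph{amount} of noise. An entity with $k$ detections among $n$ needs about $n/k$ samples, even if no two other detections resemble each other. Discrete streams do not have this limitation. The error of CountSketch \cite{CCF} depends on the $\ell_2$ norm of the small frequencies, so among distinct noise items its memory scales as $n/k^2$. But CountSketch hashes each item and relies on equal items receiving equal hashes. A distance oracle supplies nothing to hash. Closeness is also not transitive, so a stream may contain exponentially many overlapping entities.

We show that neither obstacle is essential. We give an algorithm, \emph{Count Or Expire} (\COE), for insertion-only streams that are fixed in advance and have a known length bound. It uses only the test ``are these two points within $2r$?''. It answers for all points of the space simultaneously, with the same factor $5$ between the dense and sparse radii as \HAC. Up to logarithms, its memory is the number of large entities plus the number of remaining close pairs divided by $k^2$, and this quantity can always be replaced by $n/k$ if that is smaller (Theorem \ref{thm:main}). The CountSketch tail bound for arbitrary metrics follows (Corollary \ref{cor:tail}).

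After a motivating example and related work, we describe the algorithm and state its guarantees, together with lower bounds. We then treat time scaling with a second algorithm. Proofs are in the appendix.

\subsection{Rare entities in noise}

In the household application of \cite{ACKL}, most object proposals are false detections. As an idealization, suppose there are $h$ entities of diameter at most $2r$, and every other point is more than $2r$ from all points but itself. Ignoring logarithms, the memory needed to find the entities with more than $k$ points is
\[
\frac nk \quad\text{for uniform sampling},\qquad\qquad h+\frac n{k^2}\quad\text{for \COE}.
\]
For constant $h$ and $k=\Theta(\sqrt n)$, \COE\ stores $O(\log^3n)$ points. The detections may arrive in any order, so an entity may come in one burst or be spread over the whole stream. Theorem \ref{thm:main} does not assume this model.

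\subsection{Related work}

For discrete items, Misra and Gries \cite{MG} and Manku and Motwani \cite{MM} give error proportional to the stream length. The $\ell_2$ guarantee comes from CountSketch \cite{CCF}, which builds on \cite{AMS}, and BPTree \cite{BPT} reduces its memory. Both use hashing.

The closest earlier algorithms sample an item and then count it \cite{EV}. Pick-and-drop sampling \cite{BO} finds $\ell_p$ heavy hitters in this way for $p\ge3$. Jayaram, Woodruff and Zhou \cite{JWZ} reach $p=2$ by comparing counters of similar age. They obtain error $\epsilon\|f\|_2$ for a frequency vector $f$ with $\epsilon^{-12}\operatorname{polylog}n$ bits. The discovery that sampling and counting can attain $\ell_2$ error on discrete streams is theirs. We use a different eviction rule, obtain a tail bound with near-optimal memory, and do not require transitivity.

For general metrics we know of no earlier guarantee of $\ell_2$ type. Work on near-duplicates \cite{CZ} and hash-based density sketches \cite{CS} uses low dimension or a locality-sensitive hash family. With only a similarity oracle, recent results point to large memory. Liu and Zhang show that the second frequency moment needs polynomial space when the oracle makes errors \cite{LZa}, and that the sum of a general similarity function needs linear space in one pass \cite{LZb}. Zhang \cite{Z} obtains small space for the Gaussian kernel in fixed dimension. For black-box positive semidefinite kernels, a uniform sample of about $\sqrt n$ points estimates the sum \cite{BIMW}. As a by-product, Theorem \ref{thm:decay} does so in one pass with polylogarithmically many stored points, for nonnegative kernels with unit diagonal.

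Several ingredients are borrowed. Our clock is the Misra--Gries decrement, in the weighted form used for caching \cite{Y}. Lemma \ref{lem:safe} uses Riesz's rising sun argument, and Lemma \ref{lem:bad} resembles the analysis of randomized greedy pivoting \cite{ACGMW}. The time-scaled algorithm combines sliding-window sampling \cite{BDM} with conditional inverse-probability weights \cite{C}.

\section{Problem setting}

Points $x_1,x_2,\dots$ from a metric space $(X,d)$ arrive one at a time. There are at most $n$ of them, and they do not depend on the algorithm's random choices. A radius $r>0$ is given. We measure memory in stored points; our algorithms also keep a proportional number of counters. All quantities below refer to the prefix seen so far, and repeated points count separately.

\begin{definition}
$N(p,\rho)$ is the number of stream points within distance $\rho$ of $p\in X$. Two points are \emph{neighbors} if their distance is at most $2r$. The \emph{degree} of $x_i$ is $D_i=N(x_i,2r)$. A \emph{clique} is a set of stream points that are pairwise neighbors.
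\end{definition}

The stream points in any ball of radius $r$ form a clique.

\begin{definition}
The \emph{crowding} of the stream at size $k$ is
\[
M(k)=\min\Big\{\,h+\frac1{k^2}\sum_{x_i\notin H_1\cup\dots\cup H_h}\min(D_i,k)\ :\ h\ge0,\ \ H_1,\dots,H_h\text{ cliques}\Big\}.
\]
\end{definition}

Thus a clique of any size can be set aside at unit cost. Taking $h=0$ shows $M(k)\le n/k$. The crowding never decreases as points arrive. For discrete items with frequencies $f_a$, it equals $\sum_a\min(1,f_a^2/k^2)$.

\subsection{Description of the algorithm}

To meet an entity of $k$ points we sample at a rate of about $1/k$. This gives $n/k$ samples in total, but they need not all be in memory together. A sampled noise point finds no neighbors and can soon be dropped. So we give each sample a deadline, and extend it whenever the sample's count doubles.

Deadlines cannot simply be measured in arrivals, because we do not know how quickly an entity recurs. We measure them on a clock that advances only under memory pressure. If the clock advances by only a small fraction of $k$ overall, then from most starting points an entity gains neighbors faster than the clock ticks.

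One difficulty remains. If a new sample itself causes memory pressure, it may trigger the tick that deletes it. We therefore measure the pressure through a small random subset of the deadlines, called \emph{tickets}. At least half of the samples, in expectation, never issue a ticket. These have no effect on the clock unless they succeed. A sample that succeeds becomes a permanent \emph{anchor} and absorbs its later neighbors, so large entities stop generating work.

The inputs are $n$, $r$, an integer $k$ with $10\le k\le n$, a budget $m\ge1$, and $\delta\in(0,\frac12]$. Let $K=2^L$ be the power of two with $k/10<K\le k/5$, and set
\begin{gather*}
\lambda=\ln\frac{40n}{k\delta},\qquad q=\min\Big(1,\frac{2\lambda}K\Big),\qquad \beta=\frac1{2L},\\
P=\Big\lceil800\beta\lambda m+\ln\frac4\delta\Big\rceil,\qquad
S=401\lambda m+\frac{2P}\beta+16L^2\ln\frac{4Ln^2}\delta .
\end{gather*}
We have not optimized the constants.

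\medskip
\noindent\textbf{Algorithm Count Or Expire.} Start with clock $V=0$ and no candidates, anchors or tickets. For each arriving point $x$:
\begin{enumerate}
\item If some anchor is a neighbor of $x$, add $1$ to the \emph{tally} of the oldest such anchor and go to the next point. We call $x$ \emph{covered}. Otherwise $x$ is \emph{uncovered}, and we continue.
\item Add $1$ to the count of every candidate that is a neighbor of $x$. Then, with probability $q$, \emph{sample} $x$, making it a candidate with count $1$.
\item Each candidate whose count has just reached $K$ becomes an anchor with tally $0$. Each candidate whose count has just reached $2^a$, where $0\le a<L$, \emph{enters class $a$}. Its deadline becomes $V+2^a$, and with probability $\beta$ it issues a ticket with that deadline.
\item While there are at least $P$ tickets, increase $V$ by $1$ and delete all tickets and candidates whose deadline is at most $V$.
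\item If $V>K$, or if more than $S$ points are stored, report \emph{overflow} and stop.
\end{enumerate}
A ticket stays until its own deadline, whatever happens to the candidate that issued it.

\smallskip
\noindent\textbf{Query.} For $p\in X$, return the total tally $\hat N(p)$ of the anchors within $3r$ of $p$.

\subsection{Multiple thresholds and radii}

If no suitable $k$ is known, we run one copy for each $k=10\cdot2^j\le n$ and return the largest estimate. Taking the maximum is safe because every copy satisfies $\hat N(p)\le N(p,5r)$, even after an overflow.

An unknown radius is handled by a geometric grid of ratio $\gamma$, as in \cite{ACKL}, with one copy per radius. Rounding a query radius up to the grid turns the factor $5$ into $5\gamma$. Each copy needs a budget at least as large as the crowding at its own radius.

\subsection{Guarantees}

\begin{theorem}\label{thm:main}
In any metric space, \COE\ stores
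\[
O\Big(m\log\frac n{k\delta}+\log^2k\,\log\frac n\delta\Big)
\]
points and makes at most that many distance comparisons per arrival. For every fixed stream of length at most $n$, with probability at least $1-\delta$, both of the following hold at all times.
\begin{enumerate}
\item[(a)] If there has been no overflow, then every clique contains at most $k$ uncovered points, and
\[
N(p,r)-k\ \le\ \hat N(p)\ \le\ N(p,5r)\qquad\text{for all }p\in X .
\]
\item[(b)] If $M(k)\le m$, then there has been no overflow.
\end{enumerate}
\end{theorem}

Part (a) makes no assumption on the crowding. Except with probability $\delta$, a budget that is too small produces a visible overflow and never a wrong answer.

To compare with \HAC, take a stream of length $n$ and $k=\lfloor\epsilon fn\rfloor\ge10$. The test $\hat N(p)\ge(1-\epsilon)fn$ accepts every $p$ with $N(p,r)\ge fn$ and rejects every $p$ with $N(p,5r)<(1-\epsilon)fn$. This is the detector that \HAC\ provides with $\frac1{\epsilon f}\log\frac1{f\delta}$ points. Our leading term is $O(\frac1{\epsilon f}\log\frac1{\epsilon f\delta})$ in the worst case $m=n/k$, and it shrinks in proportion to the crowding. \HAC\ keeps some advantages: it needs no length bound, has no additive logarithmic term, and pays for extra radii only in counters.

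For an integer $h\ge1$, let $F_h$ be the minimum of $\sum_{x_i\notin H_1\cup\dots\cup H_h}D_i$ over all choices of $h$ cliques. For discrete items, $F_h$ is the sum of the squared frequencies after the $h$ largest are removed. CountSketch has error $O(\sqrt{F_h/h})$ with $O(h\log n)$ counters.

\begin{corollary}\label{cor:tail}
Given $n\ge10$, $r$, $h$ and $\delta$, there is a one-pass algorithm for arbitrary metric spaces that stores $O((h+\log^2n)\log n\log\frac n\delta)$ points. For every fixed stream of length at most $n$, with probability at least $1-\delta$, at all times and for all $p\in X$,
\[
N(p,r)-\max\big(10,\,2\sqrt{F_h/h}\,\big)\ \le\ \hat N(p)\ \le\ N(p,5r).
\]
\end{corollary}

Standard arguments show that each term of the crowding is needed, as is the radius $2r$ in its definition.

\begin{proposition}\label{prop:lower}
Let $m,k\ge1$ be integers. Consider one-pass algorithms that, with probability at least $2/3$, end with estimates satisfying $N(p,r)-k\le\hat N(p)\le N(p,5r)$ for all $p$.
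\begin{enumerate}
\item[(a)] For each integer $g$ with $1\le g\le k$, they need $\Omega(m)$ bits on discrete streams of length at most $4mk^2/g$ in which $M(k)\le m+1$ and at most one item occurs more than $g$ times.
\item[(b)] Over $U\ge 2m$ discrete items, they need $\Omega(m\log(U/m))$ bits on streams with $M(k)\le m$.
\item[(c)] In a suitable metric space with $U(k+2)$ points, the bound in (b) holds for streams of $m(k+1)$ points at pairwise distances at least $2r$. With neighbors defined at any radius below $2r$, these streams would have crowding at most $2m/k$.
\end{enumerate}
\end{proposition}

\subsection{Time scaling}

When objects move, old detections should count for less. Anchors are permanent, so here we use a different algorithm. Its rule is that a point competes for memory only with \emph{younger} points that have \emph{similar counts}.

Let $W:X\times X\to[0,1]$ be a symmetric similarity with $W(x,x)=1$, such as the indicator of being neighbors. At time $t$, the \emph{count} of $x_i$ is $c_i(t)=\sum_{j=i}^tW(x_i,x_j)$, and its \emph{class} is $\lfloor\log_2c_i(t)\rfloor$. The only parameter is an integer $s\ge2$. When $x_t$ arrives:
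\begin{enumerate}
\item Draw an independent \emph{level} $\ell_t$, with $\Pr[\ell_t\ge b]=2^{-b}$ for $b=0,1,\dots$. Store $x_t$ with threshold $b_t=0$, and update the counts of all stored points.
\item Visit the stored points from youngest to oldest. For $x_i$, find the least integer $b\ge0$ such that fewer than $s$ younger points still stored in its class have level at least $b$. Set $b_i\leftarrow\max(b_i,b)$, and delete $x_i$ if $\ell_i<b_i$.
\end{enumerate}
A stored point has weight $w_i=2^{b_i}$, and a deleted point has $w_i=0$.

A \emph{decay} is any sequence $0\le\omega_1\le\dots\le\omega_t$. Sliding windows and exponential weights $e^{-(t-i)/\tau}$ are examples. Write $F_\omega=\sum_{i,j\le t}\omega_i\omega_jW(x_i,x_j)$.

\begin{theorem}\label{thm:decay}
With probability at least $1-\delta$, this algorithm never stores more than $s(1+\log_2n)(1+\log_2\frac n\delta)$ points. Fix a stream, a time $t$, a point $p$ and a decay $\omega$, all independent of the levels. Then the following estimators are unbiased.
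\begin{enumerate}
\item[(a)] Let $W$ be the indicator of being neighbors, and let $\rho\le r$. The estimator $\sum_{d(x_i,p)\le\rho}w_i\omega_i$ of $\sum_{d(x_i,p)\le\rho}\omega_i$ has variance at most $12F_\omega/s$.
\item[(b)] Let $W$ be positive semidefinite. The estimator $\sum_iw_i\omega_iW(p,x_i)$ of the kernel density $\sum_i\omega_iW(p,x_i)$ has variance at most $24(1+\ln t)F_\omega/s$.
\item[(c)] Let $W$ be positive semidefinite. The estimator $2\sum_iw_ic_i(t)-t$ of $F=\sum_{i,j\le t}W(x_i,x_j)$ has variance at most $96(1+\ln t)F^2/s$.
\end{enumerate}
\end{theorem}

One sample therefore serves every timescale. By Chebyshev's inequality, a ball of radius $r$ with decayed mass at least $6\sqrt{F_\omega/s}>0$ contains a stored point with probability at least $2/3$. Unlike Theorem \ref{thm:main}, this result has no slack in the radius. On the other hand, it applies to each query separately, and its error involves the whole second moment and not only its tail.

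\subsection{Fixing the number of outputs}

To turn \COE\ into a list of entities, give each anchor $z$ a second counter $u_z$. It counts all points within $4r$ of $z$ that arrive after $z$ becomes an anchor.

\begin{proposition}\label{prop:list}
Suppose that at time $t$ there has been no overflow and the conclusion of Theorem \ref{thm:main}(a) holds. For any $\theta>k$, output the anchors with $u_z\ge\theta-k$. Then every output $z$ has $N(z,4r)\ge\theta-k$, and every $p$ with $N(p,r)\ge\theta$ has an output within $3r$. Greedy duplicate removal leaves at most $t/(\theta-k)$ outputs, with one within $11r$ of every such $p$.
\end{proposition}

\section{Conclusion}

In any metric space, the memory needed to find entities is controlled by how often the noise resembles itself. For diffuse noise this is far less than a uniform sample requires. The $\ell_2$ tail guarantee thus needs neither discrete items nor a transitive notion of sameness, once constant slack in the radius is allowed.

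Our results are theoretical, and we have not run experiments. We do not know whether the additive term in Theorem \ref{thm:main} can be removed, or whether the threshold $k$ can be chosen online without the extra logarithmic factor of Corollary \ref{cor:tail}.

\appendix
\section{Appendix: proofs}

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\hline
Result & Error & Radius slack & Holds for\\
\hline
Theorem \ref{thm:main} & $k$, if $M(k)\le m$ & $5$ & all points and times at once\\
Corollary \ref{cor:tail} & $\max(10,2\sqrt{F_h/h})$ & $5$ & all points and times at once\\
Theorem \ref{thm:decay}(a) & standard deviation $\le\sqrt{12F_\omega/s}$ & none & each point, time and decay\\
\hline
\end{tabular}
\caption{The ball-counting guarantees, for streams fixed in advance.}
\end{table}

\subsection{Count Or Expire}

\paragraph{Intuition.} The proof has four steps.
\begin{enumerate}
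\item While the clock is at most $K$, any clique of $4K$ uncovered points has $K$ members that would become anchors if sampled.
\item Samples that issue no tickets do not affect which members these are. Hence large uncovered cliques are unlikely.
\item So each clique set aside in $M(k)$ creates few tickets, and the clock stays at most $K$.
\item Few live tickets imply few live candidates.
\end{enumerate}

We analyze the run in which step 5 of the algorithm is omitted. It agrees with the actual run until an overflow. Give each index $i$ independent coins $\sigma_i\sim\mathrm{Bernoulli}(q)$ and $\xi_{i,0},\dots,\xi_{i,L-1}\sim\mathrm{Bernoulli}(\beta)$. An uncovered $x_i$ is sampled if $\sigma_i=1$, and it issues a ticket on entering class $a$ if $\xi_{i,a}=1$.

\begin{lemma}\label{lem:safe}
Let $y_1,\dots,y_{4K}$ be a clique of uncovered points, in order of arrival. Let $v_i$ be the clock value when $y_i$ arrives, and suppose $v_{4K}\le K$. There is a set $G$ of at least $K$ indices, determined by $v_1,\dots,v_{4K}$, such that every sampled $y_i$ with $i\in G$ is an anchor once $y_{4K}$ has been processed.
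\end{lemma}

\begin{proof}
Call $i$ \emph{unsafe} if $v_{i+l}-v_i>l/2$ for some $l$ with $1\le l\le4K-i$. Take the first unsafe $i$ and such an $l$, then the first unsafe index that is at least $i+l$, and so on. The resulting intervals $[i,i+l)$ are disjoint and contain all unsafe indices. The clock is nondecreasing, so their total length is at most $2(v_{4K}-v_1)\le2K$. Let $G$ consist of the indices $i\le3K$ that are not unsafe. Then $|G|\ge K$.

Suppose that $i\le3K$ and that $y_i$ is sampled and later deleted in class $a$. Its deadline was at least $v_i+2^a$. At deletion its count was less than $2^{a+1}$, and it included each of $y_i,y_{i+1},\dots$ that had arrived. So for $l=2^{a+1}-1<K$, the point $y_{i+l}$ arrives after the deletion. Hence $v_{i+l}-v_i\ge2^a>l/2$, and $i$ is unsafe.

A sampled $y_i$ with $i\in G$ is therefore never deleted. Its count reaches $K$ by the time $y_{i+K-1}$ has been processed.
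\end{proof}

There may be too many cliques for a union bound. We charge a large clique to its late members instead. Call an index $j$ \emph{bad} if $x_j$ is uncovered, arrives when the clock is at most $K$, and forms a clique together with $4K$ earlier uncovered points.

\begin{lemma}\label{lem:bad}
Each index $j$ is bad with probability at most $e^{-\lambda}$.
\end{lemma}

\begin{proof}
Let $\Gamma=\{i<j:d(x_i,x_j)\le2r\}$, which is a fixed set. Call $i$ \emph{loud} if $\sigma_i=1$ and some $\xi_{i,a}=1$. Condition on the coins of all indices outside $\Gamma$, on which indices of $\Gamma$ are loud, and on the coins of those loud indices. Call the other indices of $\Gamma$ \emph{free}.

Put $\eta=(1-\beta)^L\ge\frac12$. Under this conditioning, the coins $\sigma_i$ of the free indices are independent, and each equals $1$ with probability
\[
q'=\frac{q\eta}{q\eta+1-q}.
\]
If $q=1$ then $q'=1$. Otherwise $q'\ge q/2=\lambda/K$. In both cases $(1-q')^K\le e^{-\lambda}$.

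The \emph{reference run} is the run with $\sigma_i=0$ for every free $i$. It is determined by what we conditioned on. A free candidate issues no tickets and does not affect other candidates' counts. It can influence the rest of the run only by becoming an anchor.

If $x_j$ is uncovered in the true run, then no point indexed by $\Gamma$ became an anchor before $x_j$ arrived. By induction on the arrivals, the two runs then have the same uncovered points, anchors, tickets and clock values up to the arrival of $x_j$. In particular, $j$ can be bad in the true run only if it is bad in the reference run.

Suppose it is bad in the reference run. Choose from that run a clique $y_1,\dots,y_{4K}$ witnessing this, and take the set $G$ of Lemma \ref{lem:safe}. These choices do not depend on the free coins, and all the chosen points are indexed by $\Gamma$.

If $j$ is also bad in the true run, the same clique is uncovered there, with the same clock values. Then no $y_i$ with $i\in G$ was sampled, since by Lemma \ref{lem:safe} it would have become an anchor and covered $x_j$. This event is impossible if one of these points is loud. Otherwise its conditional probability is at most $(1-q')^K\le e^{-\lambda}$.
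\end{proof}

Let $E_1$ be the event that at most $K$ indices are bad. By Markov's inequality, $E_1$ fails with probability at most $ne^{-\lambda}/K=k\delta/(40K)\le\delta/4$. In any clique, consider the uncovered points that arrive while $V\le K$. All but the first $4K$ of them are bad. So on $E_1$,
\begin{equation}\label{eq:cliques}
\text{every clique has at most $5K\le k$ uncovered points that arrive while }V\le K .
\end{equation}

\begin{lemma}\label{lem:clock}
Fix a prefix of the stream with $M(k)\le m$. There is an event $E_2$ of probability at least $1-\delta/2$ such that, on $E_1\cap E_2$, throughout this prefix we have $V\le K$ and at most $401\lambda m$ anchors.
\end{lemma}

\begin{proof}
We use a standard tail bound. Let $Y_i\in[0,1]$ be adapted to a filtration $(\mathcal F_i)$, and suppose $\sum_i\E[Y_i\mid\mathcal F_{i-1}]\le\mu$ always. Since $e^y\le1+2y$ on $[0,1]$, the process $\exp\sum_i(Y_i-2\E[Y_i\mid\mathcal F_{i-1}])$ is a supermartingale. Hence
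\begin{equation}\label{eq:tail}
\Pr\Big[\sum_iY_i\ge2\mu+\ln\frac4\delta\Big]\le\frac\delta4 .
\end{equation}

Let $\mathcal F_i$ be generated by all coins of the first $i$ indices. Degrees now refer to the whole fixed prefix. Take cliques $H_1,\dots,H_h$ attaining $M(k)$; we may assume they are disjoint. Set $I_i=1$ if $x_i$ is uncovered and either lies in none of these cliques or is among the first $5K$ uncovered points of its clique. Otherwise set $I_i=0$. Then $I_i$ is $\mathcal F_{i-1}$-measurable, and always
\begin{equation}\label{eq:work}
\sum_iI_i\min(D_i,K)\le5K^2h+\sum_{x_i\notin H_1\cup\dots\cup H_h}\min(D_i,k)\le k^2m\le100K^2m .
\end{equation}
Define
\[
Y_i=\frac{I_i\sigma_i}K\sum_{a<L:\ 2^a\le D_i}2^a\xi_{i,a},\qquad\qquad Z_i=I_i\sigma_i\mathbf 1[D_i\ge K].
\]
Both lie in $[0,1]$. Their conditional means are at most $2q\beta I_i\min(D_i,K)/K$ and $qI_i\min(D_i,K)/K$ respectively. By \eqref{eq:work} and $qK\le2\lambda$, these means sum to at most $400\beta\lambda m$ and $200\lambda m$. Let $E_2$ be the event that
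\[
\sum_iY_i<P\qquad\text{and}\qquad\sum_iZ_i<401\lambda m .
\]
Since $\ln(4/\delta)\le\lambda m$, inequality \eqref{eq:tail} gives $\Pr[E_2]\ge1-\delta/2$.

Assume $E_1\cap E_2$, and suppose the clock first exceeds $K$ while a point $x_t$ of the prefix is being processed. All of $x_1,\dots,x_t$ arrived while $V\le K$. By \eqref{eq:cliques}, every uncovered point among them has $I_i=1$.

A ticket of class $a$ is present for at most $2^a$ ticks, and $x_i$ can enter class $a$ only if $2^a\le D_i$. So the lifetimes of all tickets issued so far sum to at most $K\sum_iY_i<KP$. At least $P$ tickets are present at every tick. Therefore $V<K$, a contradiction.

Hence $V\le K$ throughout the prefix, and every uncovered point has $I_i=1$. An anchor $x_i$ was sampled and has $D_i\ge K$, so the number of anchors is at most $\sum_iZ_i$.
\end{proof}

\begin{lemma}\label{lem:memory}
With probability at least $1-\delta/4$, after every arrival there are at most $2P/\beta+16L^2\ln(4Ln^2/\delta)$ candidates.
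\end{lemma}

\begin{proof}
For each class $a$, list the entries into that class in the order they occur, breaking ties by index. There are at most $n$ entries. The coin $\xi_{i,a}$ is first read at the corresponding entry. So the coins along the list, padded with fresh coins to length $n$, are independent $\mathrm{Bernoulli}(\beta)$ variables.

By the Chernoff bound, a segment of length $u$ has fewer than $\beta u/2$ ones with probability at most $e^{-\beta u/8}$. Put $u_0=16L\ln(4Ln^2/\delta)$. There are at most $Ln^2$ segments over all classes. With probability at least $1-\delta/4$, every segment of length $u\ge u_0$ has at least $\beta u/2$ ones.

The deadlines assigned along one list are nondecreasing. The entries whose assigned deadline exceeds the current clock thus form a segment. It contains the entry of every current candidate of that class, and its ones are exactly the live tickets of that class. If there are $P_a$ such tickets, the segment has length at most $u_0+2P_a/\beta$. After each arrival $\sum_aP_a<P$, and summing over the $L$ classes proves the lemma.
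\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Each arrival adds at most one stored point, so step 5 limits the memory to $S+1$ points. This is within the stated bound. There are at most $P+S+1$ tickets at any moment, and an arrival is compared at most once with each stored point.

Assume $E_1$. If there has been no overflow, then $V\le K$, and \eqref{eq:cliques} gives the claim about cliques. So at least $N(p,r)-k$ of the points within $r$ of $p$ were covered. Each was tallied at an anchor within $3r$ of $p$, which gives the lower bound on $\hat N(p)$. Conversely, each point is tallied at most once, and a point tallied at an anchor within $3r$ of $p$ is within $5r$ of $p$. This proves (a).

For (b), apply Lemma \ref{lem:clock} to the longest prefix with $M(k)\le m$. On $E_1$, $E_2$ and the event of Lemma \ref{lem:memory}, we have $V\le K$ and at most $S$ stored points after every arrival in that prefix. So no overflow occurs in it. The total failure probability is at most $\delta/4+\delta/2+\delta/4$.
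\end{proof}

The triangle inequality was used only to pass from cliques to balls. The statements about cliques and overflow hold for every reflexive symmetric neighbor relation.

\begin{proof}[Proof of Corollary \ref{cor:tail}]
Run \COE\ for each $k=10\cdot2^j\le n$, with $m=2h$ and failure probability $\delta/\log_2n$, and return the largest estimate. There are at most $\log_2n$ copies, which gives the bounds on memory and failure probability. Every copy satisfies the upper estimate.

At any time, let $k$ be the least number of the form $10\cdot2^j$, $j\ge0$, with $k\ge\sqrt{F_h/h}$. Then $k\le\max(10,2\sqrt{F_h/h})$. If $k>n$, the lower estimate is trivial. Otherwise $M(k)\le h+F_h/k^2\le2h$, and Theorem \ref{thm:main} applies to that copy.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Place distinct discrete items at distance $10r$.

(a) We use the following theorem of \cite{CKS}. Suppose $\nu$ players hold subsets of a universe of size $u$. The sets are either pairwise disjoint, or share one common element and are otherwise disjoint. Any bounded-error randomized protocol that decides which case holds, with the players speaking once each in order, communicates $\Omega(u/\nu)$ bits in total.

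Take $u=\lfloor mk^2/g^2\rfloor$ and $\nu=\lfloor k/g\rfloor+2\le3k/g$. Each player feeds $g$ copies of each of its elements to the algorithm and passes on the memory state. The stream has length at most $g(u+\nu)\le4mk^2/g$. Setting aside the common element, if there is one, shows $M(k)\le1+ug^2/k^2\le m+1$.

In the disjoint case every estimate is at most $g$. In the other case some estimate is at least $\nu g-k>g$. So the last player can decide, and one of the states has $\Omega(u/\nu^2)=\Omega(m)$ bits.

(b) Choose $m$ of the $U$ items and present each $k+1$ times. Then $M(k)\le m$, and correct estimates are positive exactly on the chosen items. For some fixing of its random choices, the algorithm is correct on two thirds of the $\binom Um$ inputs. These inputs must lead to distinct memory states.

(c) Attach $k+1$ leaves to each item by edges of length $r$, and use the path metric. Present the leaves of $m$ chosen items. A chosen item $p$ has $N(p,r)=k+1$, and any other item has $N(p,5r)=0$, so the argument for (b) applies. At any neighbor radius below $2r$, all degrees would be $1$, and the crowding would be at most $m(k+1)/k^2\le2m/k$.
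\end{proof}

\subsection{Time scaling}

\paragraph{Intuition.} The variance of a weight is controlled by the number of younger points that compete with it. One point may have many such rivals. However, a rival whose count never exceeds $c$ competes with at most $2c$ older members of any clique, because those members have been counting each other.

Fix the time $t$. The counts $c_i(\cdot)$ are determined by the stream, whether or not $x_i$ is still stored. Let $T_i$ be the set of $j$ with $i<j\le t$ such that $x_i$ and $x_j$ have the same class at some time in $[j,t]$. This set is not random.

\begin{lemma}\label{lem:weights}
The weights at time $t$ are uncorrelated, with $\E w_i=1$ and $\Var w_i\le6|T_i|/s$.
\end{lemma}

\begin{proof}
Whether a point is kept depends only on its own level and on the levels of younger points. Let $B_i$ be the largest value of $b$ that step 2 would compute for $x_i$ at times $i,\dots,t$ if $x_i$ were never deleted. Then $B_i$ is a function of $\ell_{i+1},\dots,\ell_t$, and $w_i=2^{B_i}\mathbf 1[\ell_i\ge B_i]$. Given these younger levels, $w_i$ has mean $1$ and second moment $2^{B_i}$.

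If $B_i>b$, then the number $Q$ of indices in $T_i$ with level at least $b$ is at least $s$. With $u=\sqrt2\,|T_i|/s$, this gives
\[
\Pr[B_i>b]\le\frac{\E[Q(Q-1)]}{s(s-1)}\le u^24^{-b}.
\]
Summing separately over $2^b\le u$ and $2^b>u$,
\[
\Var w_i=\E\,2^{B_i}-1=\sum_{b\ge0}2^b\Pr[B_i>b]\le\sum_{b\ge0}\min(2^b,u^22^{-b})\le4u\le\frac{6|T_i|}s .
\]
Finally, for $j>i$ the weight $w_j$ is a function of $\ell_{i+1},\dots,\ell_t$. Hence $\E[w_iw_j]=\E w_j=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:decay}]
After step 2, at most $s$ stored points share both a class and a level, since the oldest of $s+1$ such points would have been deleted. There are at most $1+\log_2n$ classes. With probability at least $1-\delta$, no level exceeds $\log_2(n/\delta)$. This gives the bound on the number of points kept between arrivals.

Unbiasedness follows from $\E w_i=1$ and, for (c), from the identity $F=2\sum_ic_i(t)-t$.

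For the variances, let $A_j=\{i<j:c_i(j)<2c_j(t)\}$. If $j\in T_i$, then at some time $t'\in[j,t]$ we have $c_i(j)\le c_i(t')<2c_j(t')\le2c_j(t)$, so $i\in A_j$. For any fixed numbers $g_i$, Lemma \ref{lem:weights} and the monotonicity of $\omega$ now give
\begin{equation}\label{eq:var}
\Var\sum_iw_i\omega_ig_i=\sum_i\omega_i^2g_i^2\Var w_i\le\frac6s\sum_j\omega_j^2\sum_{i\in A_j}g_i^2 .
\end{equation}
Monotonicity also gives
\begin{equation}\label{eq:Fw}
\sum_j\omega_j^2c_j(t)\le\sum_{j\le l\le t}\omega_j\omega_lW(x_j,x_l)\le F_\omega .
\end{equation}

(a) Let $g_i=\mathbf 1[d(x_i,p)\le\rho]$. The points with $i\in A_j$ and $g_i=1$ form a clique. By time $j$ the oldest of them has counted them all, and its count is below $2c_j(t)$. So $\sum_{i\in A_j}g_i^2\le2c_j(t)$. By \eqref{eq:var} and \eqref{eq:Fw}, the variance is at most $12F_\omega/s$.

(b) Write $W(x,y)=\langle\phi(x),\phi(y)\rangle$ in a Hilbert space. Let $e$ be any unit vector for which all $g_i=\langle e,\phi(x_i)\rangle$ are nonnegative. For every $A\subseteq A_j$,
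\[
\Big(\sum_{i\in A}g_i\Big)^2\le\Big\|\sum_{i\in A}\phi(x_i)\Big\|^2=\sum_{i,i'\in A}W(x_i,x_{i'})\le2\sum_{i\in A}c_i(j)\le4c_j(t)\,|A| .
\]
Apply this to the $l$ largest values of $g_i$ on $A_j$. It shows that the $l$-th largest has square at most $4c_j(t)/l$. Hence $\sum_{i\in A_j}g_i^2\le4(1+\ln t)c_j(t)$, and
\begin{equation}\label{eq:kernel}
\sum_i\omega_i^2g_i^2\Var w_i\le24(1+\ln t)F_\omega/s .
\end{equation}
Taking $e=\phi(p)$ proves (b).

(c) Take $\omega_i=1$ for all $i$, and $e=F^{-1/2}\sum_{j\le t}\phi(x_j)$, which is a unit vector. Then $0\le c_i(t)\le\sum_{j\le t}W(x_i,x_j)=\sqrt F\,g_i$. By \eqref{eq:kernel}, the variance of the estimator is
\[
4\sum_ic_i(t)^2\Var w_i\le4F\sum_ig_i^2\Var w_i\le96(1+\ln t)F^2/s .\qedhere
\]
\end{proof}

\subsection{Fixing the number of outputs}

\begin{proof}[Proof of Proposition \ref{prop:list}]
The first claim follows from $u_z\le N(z,4r)$.

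Suppose $N(p,r)\ge\theta>k$. One of the first $k+1$ points within $r$ of $p$ was covered by some anchor $z$, and $d(z,p)\le3r$. The counter $u_z$ includes that point and all later points within $r$ of $p$. So $u_z\ge\theta-k$, and $z$ is an output.

Finally, as in the post-processing of \cite{ACKL}, keep a maximal set of outputs at pairwise distances greater than $8r$. Their balls of radius $4r$ are disjoint and hold at least $\theta-k$ points each, so there are at most $t/(\theta-k)$ of them. Every discarded output is within $8r$ of a kept one, which gives the distance $11r$.
\end{proof}

\end{document}
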